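# The Computational Cost of Pooling Possibly Similar Densities

Claude

*Autonomous unpublished manuscript*

Some key words: multiple density estimation, choice of start, minimax rate, planted clique, computational lower bound

## Summary

A density is to be estimated from $Q$ samples of size $n$. The first sample comes from this density, as do $s-1$ unidentified others. Ker (2004) proposed choosing the samples to pool by searching all subsets. We study how much of the gain from pooling survives without such a search.

Take periodic densities with two square integrable derivatives, and let $s$ and $Q\ge s^2$ be powers of $n$. The minimax mean integrated squared error is then $(ns)^{-4/5}+n^{-1}$, up to logarithms. Under the bipartite planted clique conjecture, the best error in polynomial time is $(ns)^{-4/5}+n^{-8/9}$, up to arbitrarily small powers of $n$. The new term is the minimax rate for goodness-of-fit testing. The result extends to every integer smoothness and to part of the range $Q<s^2$.

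Searching subsets of size $k$ lowers the new term to $(n\sqrt k)^{-8/9}+n^{-1}$, up to logarithms. For $Q\ge\max(s^2,8ks)$ we prove, with no conjecture, a lower bound of order $(n\sqrt k)^{-8/9}$ for sums of statistics that each use at most $k$ auxiliary samples.

## 1. Introduction

Write $R(g)=\|g\|^2=\int g^2$ and $MISE(\hat f)=E\|\hat f-f\|^2$. For an integer $\beta\ge1$, let $\mathcal F$ be the class of periodic densities on $[0,1]$ with $f^{(\beta-1)}$ absolutely continuous and $R(f^{(\beta)})\le1$. From a single sample of size $N$,

$$\inf_{\hat f}\sup_{f\in\mathcal F}MISE(\hat f)\asymp N^{-2\beta/(2\beta+1)}. \tag{1}$$

The same order holds on the subclass $|f^{(\beta)}|\le1$; see, for example, Yang and Barron (1999). For $\beta=2$ this is the familiar kernel rate $N^{-4/5}$.

Now suppose we have independent samples $X_1,\dots,X_Q$, each of size $n$, from $f_1,\dots,f_Q\in\mathcal F$, and that $f_1$ is of interest. Ker (2004) sought an estimator that gains when the densities are similar, without being told how they are similar. Following Hjort and Glad (1995), he corrected a start multiplicatively, the start being a kernel estimate from pooled data. To decide which samples enter the pool, he suggested cross-validating all $2^Q$ subsets when $Q$ is small. In applications such as county crop yields (Ker, Tolhurst and Liu, 2016), $Q$ is not small. We ask whether a feasible procedure can do as well as an exhaustive one.

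Call sample $i$ a *match* if $f_i=f_1$, and let $\mathcal C(s,Q)$ be the set of configurations in $\mathcal F^Q$ with at least $s$ matches. When comparing rates we take

$$s=\lfloor n^a\rfloor,\qquad Q=\lfloor n^b\rfloor,\qquad 0<a<b. \tag{2}$$

An estimator *attains the exponent* $e$ if its maximum MISE over $\mathcal C(s,Q)$ is $O(n^{-e+\epsilon})$ for every $\epsilon>0$. Define

$$e_{stat}=\min\left\{\frac{2\beta(1+a)}{2\beta+1},\,1\right\},\qquad e_{poly}=\min\left\{e_{stat},\,\frac{2\beta\{2+(2a-b)_+\}}{4\beta+1}\right\}. \tag{3}$$

The best exponent with unlimited computation is $e_{stat}$. Our main result is that, under the bipartite planted clique conjecture, no polynomial-time estimator exceeds $e_{poly}$. This exponent is attained in polynomial time whenever $b\ge2a$ or $b+(4\beta-1)a\le2$.

For $b\ge2a$ the barrier is $n^{-4\beta/(4\beta+1)}$, the smallest squared distance at which a single sample can test the fit of a density (Ingster, 1993). Under the conjecture, feasible pooling can therefore make estimation as accurate as testing, but no more accurate. With $\beta=2$ and $Q\ge s^2$, matches beyond the first $n^{1/9}$ do not improve the polynomial-time exponent. They continue to improve the unrestricted exponent until there are $n^{1/4}$ of them. The lower bound covers Ker's estimator with any polynomial-time rule for its start and bandwidths.

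The closest estimation results are those of Marienwald, Fermanian and Blanchard (2021) and Blanchard, Fermanian and Marienwald (2024). They estimate many mean vectors by averaging those that pass a similarity test, or by aggregation. The remainder in their relative risk is of order one over the square root of the effective dimension. Our upper bound at the testing rate is essentially that bound, carried over to densities. What we add is that the remainder is a computational barrier, together with procedures that pass it when more time, or a larger share of matches, is available.

Hanneke and Kpotufe (2022) and Chakraborty and Maity (2026) study the statistical cost of not knowing which sources are relevant. Using a trusted sample to choose from a list built on untrusted data is due to Charikar, Steinhardt and Valiant (2017); see Chen et al. (2025) for high accuracy with Gaussian means. On the computational side, Even, Giraud and Verzelen (2024) find analogous thresholds for low-degree polynomials in Gaussian clustering, and Ding et al. (2024) trade time for signal strength in sparse principal components. Our reduction applies to all polynomial-time estimators, and our upper bounds allow the non-matching densities to be arbitrary members of $\mathcal F$.

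## 2.0 Estimation from a Searched Start

Throughout this section $Q\le n^b$, $n$ is large, and $C$ denotes constants depending only on $\beta$ and $b$. We write $L=\log n$ and call a probability *negligible* if it is smaller than every power of $1/n$.

Let $\phi_1,\phi_2,\dots$ be the orthonormal trigonometric basis without the constant. We identify $v\in\mathbb R^n$ with the function $1+\sum v_m\phi_m$. Let $\theta_i\in\mathbb R^n$ hold the first $n$ coefficients of $f_i$, and let $P_p$ set all but the first $p$ coordinates to zero. A set used as a subscript denotes an average, as in $\theta_T=|T|^{-1}\sum_{i\in T}\theta_i$. Every $f\in\mathcal F$ is bounded by 2, and its squared coefficients beyond the $p$th sum to at most $p^{-2\beta}$.

Let $\xi\in\mathbb R^n$ be the centered vector of empirical coefficients from $N$ independent observations whose densities are bounded by 2. For a unit vector $u$ we have $|\sum u_m\phi_m|\le\sqrt{2n}$. Hence, by Bernstein's inequality,

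$$E\langle\xi,u\rangle^2\le\frac2N,\qquad P\left\{|\langle\xi,u\rangle|>2\sqrt{\frac xN}+\frac{2x\sqrt n}{N}\right\}\le2e^{-x}. \tag{4}$$

For any $e^x$ such pairs $(\xi,u)$ with $x\ge1$, a union bound and integration give

$$E\max\langle\xi,u\rangle^2\le C\left(\frac xN+\frac{nx^2}{N^2}\right). \tag{5}$$

Fix a search depth $k\le Q$ that is a power of two, and put $J=1+\log_2k$. Split each sample into two parts of size $\lfloor n/3\rfloor$ and $J$ parts of size $\lfloor n/(3J)\rfloor$. Denote the corresponding empirical coefficient vectors by $Y_i$, $Z_i$ and $W_i^t$, where $t\in\{1,2,4,\dots,k\}$. The estimator has two steps.

*Proposals.* For $p\le n$ and $r\le Q$, let $\mathcal H(p,r)$ be the convex hull of the $r$ vectors $P_pY_i$ nearest to $P_pY_1$. Its points are weighted pools of the samples. Let $\mathcal A_t$ consist of the projections of $Z_T$ onto $\mathcal H(p,r)$, for all $p$, all $r$ and all sets $T$ of size $t$.

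*Elimination.* Put $\mathcal L_{2k}=\emptyset$. For $t=k,k/2,\dots,1$ in turn, each set $T$ of size $t$ selects the point $v_T$ of $\mathcal A_t\cup\mathcal L_{2t}$ nearest to $W^t_T$. The selected points form $\mathcal L_t$. The estimate is $\hat f^{(k)}=v_{\{1\}}$.

PROPOSITION 1. *The estimator $\hat f^{(k)}$ takes $Q^{O(k)}n^{O(1)}$ operations. Let $f_1,\dots,f_Q\in\mathcal F$ with $Q\le n^b$. Let $S$ be any set of $s$ indices containing 1, and put $\delta=\max_{i\in S}\|f_i-f_1\|$. Then*

$$MISE(\hat f^{(k)})\le C\left\{\delta^2+(ns)^{-\frac{2\beta}{2\beta+1}}+L^2(n\sqrt k)^{-\frac{4\beta}{4\beta+1}}+\frac{L^6}{n}\right\}. \tag{6}$$

Note that the estimator uses no knowledge of $\beta$, $S$ or $\delta$. Taking $S=\{1\}$ shows that it keeps the single-sample rate however dissimilar the densities are.

The reason for eliminating in stages is as follows. A set of $k$ matches makes a good proposal, but it is hidden among roughly $Q^k$ others. The usual bound for choosing among these with the first sample alone is $kL/n$. In the staged procedure, $t$ samples judge only $Q^{O(t)}$ candidates, and the factor $k$ cancels.

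*Proof.* We have $|\mathcal A_t|\le nQ^{t+1}$ and $|\mathcal L_t|\le Q^t$, and each projection is a convex quadratic program. This gives the operation count. Solving each program to within $1/n$ in its objective adds only $O(1/n)$ below.

Let $t_0$ be the largest power of two not exceeding $\min(k,s)$. For each power of two $t\le t_0$, fix a set $T_t\subset S$ of size $t$ with

$$\|\theta_{T_t}-\theta_S\|^2\le\delta^2/t. \tag{7}$$

Such a set exists because a uniformly random subset satisfies (7) in expectation. We may take $T_1=\{1\}$.

We first find a good proposal. Fix $p\le n$ and put $\rho=\max_{i\in S}\|P_p(Y_i-Y_1)\|$. Applying (5) to every coordinate of every sample gives $E\rho^2\le C(\delta^2+pL^2/n)$. One of the hulls $\mathcal H(p,r)$ is generated by exactly those $P_pY_i$ within distance $\rho$ of $P_pY_1$. This hull contains $P_pY_S$.

Let $T=T_{t_0}$, let $v$ be the projection of $Z_T$ onto this hull, and let $\zeta=Z_T-\theta_T$. Since $v$ is at least as near to $P_pZ_T$ as $P_pY_S$ is,

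$$\|v-P_p\theta_T\|^2\le\|P_p(Y_S-\theta_T)\|^2+4\max_i|\langle\zeta,P_p(Y_i-Y_1)\rangle|,$$

where the maximum is over the generators of the hull. Given the $Y_i$, (5) with $N\ge nt_0/4$ bounds the expected maximum by $C\rho L/\sqrt{nt_0}$. Also $E\|P_p(Y_S-\theta_S)\|^2\le Cp/(ns)$, $\|\theta_S-P_p\theta_S\|^2\le p^{-2\beta}$ and $\delta L/\sqrt n\le\delta^2+L^2/n$. Therefore

$$E\|v-\theta_S\|^2\le C\left\{\delta^2+p^{-2\beta}+\frac p{ns}+\frac{L^2}n\sqrt{\frac p{t_0}}+\frac{L^2}n\right\}. \tag{8}$$

We next follow this proposal through the elimination. The list $\mathcal A_t\cup\mathcal L_{2t}$ has at most $e^{CtL}$ points and is independent of the $W_i^t$. Let $\eta_t$ be the maximum of $|\langle W^t_{T_t}-\theta_{T_t},u\rangle|$ over unit vectors $u$ parallel to a difference of two points in the list. By (5) with $x=CtL$ and $N\ge nt/(6J)$, we have $E\eta_t^2\le CL^2J^2/n$.

For any $v'$ in the list, the definition of $v_{T_t}$ gives

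$$\|v_{T_t}-\theta_{T_t}\|^2-\|v'-\theta_{T_t}\|^2\le2\eta_t\left(\|v_{T_t}-\theta_{T_t}\|+\|v'-\theta_{T_t}\|\right).$$

Cancelling the common factor and using (7),

$$\|v_{T_t}-\theta_S\|\le\|v'-\theta_S\|+2\eta_t+2\delta/\sqrt t.$$

Take $v'=v$ at stage $t_0$ and $v'=v_{T_{2t}}$ at each later stage. Summing yields

$$\|v_{\{1\}}-\theta_S\|\le\|v-\theta_S\|+2\sum_{t\le t_0}\eta_t+7\delta. \tag{9}$$

Here $E(\sum\eta_t)^2\le CL^2J^4/n\le CL^6/n$, and the function represented by $\theta_S$ is within $\delta+n^{-\beta}$ of $f_1$.

Finally, $t_0^{-1/2}\le k^{-1/2}+(2/s)^{1/2}$ and $L^2\sqrt{p/s}\le p/s+L^4$. We obtain (6) from (8) and (9) by choosing

$$p=\left\lceil\min\{(ns)^{1/(2\beta+1)},\,(n^2k)^{1/(4\beta+1)},\,n^{1/(2\beta)}\}\right\rceil.\qquad\square$$

### 2.1 When Matches Are Plentiful

When $s^2>Q$, the matches leave a trace in the principal components of the coefficient vectors, and the testing rate can be passed without a search. Put

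$$\kappa=\max(1,s^2/Q).$$

PROPOSITION 2. *Let $s\le Q\le\min(s^2,n^b)$, with $s$ and $\beta$ known. There is a polynomial-time estimator such that, uniformly over $\mathcal C(s,Q)$,*

$$MISE(\hat f)\le L^C\left\{(ns)^{-\frac{2\beta}{2\beta+1}}+(n\sqrt\kappa)^{-\frac{4\beta}{4\beta+1}}+\frac{\sqrt{Q/s}}n\right\}. \tag{10}$$

The estimator alternates a similarity test with a halving of the dimension. Each halving sharpens the next test. Recursive halving was used for robust means by Lai, Rao and Vempala (2016), and iterated dimension reduction under mean shifts by Diakonikolas et al. (2025). In both papers the good observations are a majority.

*Proof.* In this proof $\lesssim$ hides powers of $L$. Let $p\le n$ be a power of two, and put $\lambda=L^3/\sqrt n$. Split each sample into $5(1+\log_2p)$ parts of size $N\ge n/(CL)$.

Each round begins with a subspace $V$ of dimension $r$, with orthogonal projection $P$. Initially $V=\mathbb R^p$. The round uses five fresh empirical coefficient vectors $Y_i^1,\dots,Y_i^5$ from each sample.

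1. Retain the set $A$ of indices with $\langle P(Y_i^1-Y_1^1),P(Y_i^2-Y_1^2)\rangle\le\lambda^2\sqrt r$.
2. Put $y=PY_A^3$. If $r\le Q/s$, estimate $P\theta_1$ by $y$ and stop.
3. Otherwise let $\hat G$ be the symmetric part of $\sum_{i\in A}(PY_i^4-y)(PY_i^5-y)^\top$, acting on $V$. Let $V_0$ be spanned by the eigenvectors of its $r/2$ smallest eigenvalues. Estimate the component of $\theta_1$ in $V_0$ by that of $y$. Continue with the orthogonal complement of $V_0$ in $V$.

The errors of different rounds are orthogonal. We bound each one conditionally on the earlier rounds.

Put $d_i=\|P(\theta_i-\theta_1)\|$, and let $\zeta,\zeta'$ be the noise in the two differences of step 1. Apply (4) along $P(\theta_i-\theta_1)$, along an orthonormal basis of $V$, and, conditionally on $\zeta$, along $P\zeta$. Outside an event of negligible probability, $\|P\zeta\|\le\lambda\sqrt r$ and every statistic in step 1 is within $2\lambda d_i+\lambda^2\sqrt r$ of $d_i^2$.

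In that case $A$ contains every match, and $d_i^2\le8\lambda^2\sqrt r$ for all $i\in A$. The squared error of a round is always at most $Cn$, so the exceptional event may be ignored. Given such an $A$,

$$E\|y-P\theta_1\|^2\lesssim(\sqrt r+r/s)/n. \tag{11}$$

The final round therefore contributes $\lesssim(\sqrt{Q/s}+p/s)/n$.

Now suppose $r>Q/s$. Let $U$ have rows $P\theta_i-y$ for $i\in A$, and put $G=U^\top U$. Let $\Xi$ and $\Xi'$ have as rows the noise vectors $\xi_i$ and $\xi_i'$ of $PY_i^4$ and $PY_i^5$. Let the columns of $O$ be an orthonormal basis for the column space of $U$; there are at most $r$ of them. For a unit vector $v\in V$ we have $v^\top\hat Gv=\langle(U+\Xi)v,(U+\Xi')v\rangle$. Hence, with operator norms,

$$|v^\top(\hat G-G)v|\le\tfrac12v^\top Gv+\eta,\qquad\eta=\tfrac12\|O^\top(\Xi+\Xi')\|^2+\|\Xi^\top\Xi'\|.$$

The $(r/2+1)$th largest eigenvalue of $G$ is at most $2\operatorname{tr}G/r$. By the min-max principle, that of $\hat G$ is at most $3\operatorname{tr}G/r+\eta$. Since $A$ contains $s$ matches, every unit vector $v\in V_0$ satisfies

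$$s\langle P\theta_1-y,v\rangle^2\le v^\top Gv\le6\operatorname{tr}G/r+4\eta. \tag{12}$$

By (11) and the bound on $d_i$, we have $E\operatorname{tr}G\lesssim Q(\sqrt r+r/s)/n$. Because $r>Q/s$ and $Q\le s^2$, it follows that $E\operatorname{tr}G/(rs)\lesssim\sqrt{Q/s}/n$.

For $\eta$ we use the following bound of Tropp (2016). If $B=\sum B_i$ is a sum of independent centered matrices with both dimensions at most $n$, then

$$E\|B\|^2\le CL\max\{\|EBB^\top\|,\|EB^\top B\|\}+CL^2E\max_i\|B_i\|^2.$$

Let $o_i$ be the rows of $O$. For $O^\top\Xi=\sum o_i\xi_i^\top$, the maximum in braces is at most $2r/N$. For $\Xi^\top\Xi'=\sum\xi_i\xi_i'^\top$, it is at most $4Qr/N^2$. Also $\|o_i\|\le1$, the matrices $\Xi$ and $\Xi'$ are independent, and $E\max\|\xi_i\|^2\lesssim r/n$ by (5). Thus $E\eta\lesssim(r+\sqrt{Qr})/n$.

Summing (12) over the rounds gives

$$MISE(\hat f)\lesssim p^{-2\beta}+\frac{p+\sqrt{Qp}}{ns}+\frac{\sqrt{Q/s}}n.$$

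Take $p$ within a factor two of $\min\{(ns)^{1/(2\beta+1)},(n^2\kappa)^{1/(4\beta+1)},n^{1/(2\beta)}\}$. $\square$

## 3.0 Limits on Choosing the Start

By a *polynomial-time estimator* we mean a randomized algorithm that runs in time polynomial in $n$ on every input, and whose output function can be evaluated in polynomial time. Operations on real numbers and draws from standard distributions count as single steps.

Following the approach of Berthet and Rigollet (2013), we show that an estimator that is too accurate would solve a problem believed to be hard. Our assumption is a form of the bipartite case of Conjecture 2.3 in Brennan and Bresler (2020).

BIPARTITE PLANTED CLIQUE CONJECTURE. *Let $M,p,\ell_1,\ell_2$ each be of the order of a positive power of $n$, with $\ell_1\le M^{1/2-c}$ and $\ell_2\le p^{1/2-c}$ for some $c>0$. Under the null hypothesis, an $M\times p$ matrix has independent fair bits as entries. Under the alternative, the entries in uniformly random sets $I_1$ of $\ell_1$ rows and $I_2$ of $\ell_2$ columns are changed so that the $I_1\times I_2$ submatrix is all ones. Then no polynomial-time test has both error probabilities tending to zero.*

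PROPOSITION 3. *Let $s$ and $Q$ be as in (2).*

*(i) No estimator attains an exponent above $e_{stat}$.*

*(ii) Under the bipartite planted clique conjecture, no polynomial-time estimator attains an exponent above $e_{poly}$.*

*(iii) If $b>2a$, then (ii) also holds for the MISE averaged over all $Q$ densities, on configurations in which every density is shared by at least $s$ samples.*

*All three statements hold even when $\beta$ and $s$ are known and $|f_i^{(\beta)}|\le1$ for every $i$.*

Note that (iii) concerns the overall MISE by which Ker (2004) compared estimators. The difficulty is not confined to one unlucky unit.

For the rest of the paper, fix a nonzero smooth function $\psi$ supported in $(0,1)$, with $\int\psi=0$, $|\psi|\le1/2$ and $|\psi^{(\beta)}|\le1$. Given $p$, put $\psi_m(x)=\psi(px-m+1)$ for $m\le p$. These functions have disjoint supports, and $\|\psi_m\|^2=R(\psi)/p$.

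### 3.1 From Bits to Samples

We need two randomized maps. The first, due in essence to Ma and Wu (2015), turns bits into normal variables. Let $g_0$ and $g_1$ be the $N(0,1)$ and $N(1/L,1)$ densities conditioned on $|z|\le L/2$. For large $n$ we have $g_1\le2g_0$. Replace a one by a draw from $g_1$, and a zero by a draw from $2g_0-g_1$. Up to negligible total variation, a fair bit becomes $N(0,1)$ and a planted one becomes $N(1/L,1)$.

The second map turns a normal variable with unknown mean into a sample. It uses rejection sampling from a signed kernel, a device studied by Lou, Bresler and Pananjady (2024).

LEMMA. *Fix $\epsilon,B>0$. Suppose $1\le N\le n$ and $\gamma^2N\le n^{-\epsilon}$. There is a polynomial-time random map from $\mathbb R$ to $[0,1]^N$ with the following property. Uniformly in $|\tau|\le1$, it sends $N(\tau,1)$ to within $O(n^{-B})$, in total variation, of $N$ independent draws from $1+\gamma\tau\psi$.*

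*Proof.* Let $\sigma_j(x)$ be the $j$th elementary symmetric polynomial in $\psi(x_1),\dots,\psi(x_N)$. The desired joint density is $\sum_j(\gamma\tau)^j\sigma_j$. The $\sigma_j$ are orthogonal on $[0,1]^N$, with $\int\sigma_j^2\le N^j$.

The Hermite polynomials satisfy $E\,He_j(z)=\tau^j$ when $z\sim N(\tau,1)$. Fix an integer $D\ge2B/\epsilon$ and define

$$K(x|z)=\sum_{j=0}^D\gamma^jHe_j(z)\sigma_j(x). \tag{13}$$

Then $\int K\,dx=1$. The $L_1$ distance from $E_zK$ to the desired density is at most $(\sum_{j>D}n^{-\epsilon j})^{1/2}=O(n^{-B})$.

It remains to deal with the possible negativity of $K$. Apply Cauchy's estimate to $\prod_i\{1+t\psi(x_i)\}$ on the circle $|t|=N^{-1/2}$, using $|1+w|\le\exp(\operatorname{Re}w+|w|^2/2)$. This gives

$$|\sigma_j(x)|\le N^{j/2}\exp\left\{N^{-1/2}\Big|\sum_i\psi(x_i)\Big|+\tfrac12\right\}.$$

By Hoeffding's inequality, the exponential factor has bounded moments of every order under uniform $x$. So does $He_j(z)$ for $j\le D$. Hence $E_z\int|K-1|^qdx=O(n^{-\epsilon q/2})$ for each fixed $q\ge1$.

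Let $\bar K$ be $K$ truncated to $[1/2,3/2]$. Since $|K-\bar K|\le2^{q-1}|K-1|^q$, a large $q$ gives $E_z\int|K-\bar K|\,dx=O(n^{-B})$. Normalizing $\bar K$ at most doubles this distance. We draw from the normalized density by rejection from the uniform. Each trial succeeds with probability at least $1/3$, so stopping after $n$ trials causes negligible error. $\square$

### 3.2 The Reduction

*Proof of Proposition 3.* For (i), let the first $s$ densities be equal and the rest uniform. Then (1) applies with $N=ns$. Next, let $s$ auxiliary samples come from $1+cn^{-1/2}\psi$, with $c$ small, and let the remaining auxiliary samples be uniform. The first sample may come from either density, and only that sample bears on which. Le Cam's two-point bound gives a risk of order $1/n$.

For (ii) we may assume $e_{poly}<e_{stat}$. Choose a power of two $p\asymp(n^2\kappa)^{1/(4\beta+1)}$. Then

$$p^{-2\beta}\asymp n^{-e_{poly}},\qquad p^{2\beta+1/2}\asymp n\sqrt\kappa,\qquad p=O(\sqrt n).$$

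Suppose that a polynomial-time estimator has maximum MISE $O(p^{-2\beta}n^{-4\epsilon})$, where $\epsilon>0$ may be taken small. Choose powers of two $h_1\asymp\sqrt\kappa\,n^\epsilon$ and $h_2\asymp\sqrt p\,n^\epsilon$, and set

$$M=h_1\lfloor Q/h_1\rfloor,\qquad\ell_1=\lceil4s/h_1\rceil\asymp\min(s,\sqrt Q)\,n^{-\epsilon},\qquad\ell_2=p/h_2\asymp\sqrt p\,n^{-\epsilon}.$$

These parameters satisfy the conditions of the conjecture. We construct a test that contradicts it.

*Spreading the signal.* Convert the bits to normal variables as in Section 3.1. Let $H_1$ and $H_2$ be block diagonal orthogonal matrices of orders $M$ and $p$. Their blocks are normalized Sylvester–Hadamard matrices of orders $h_1$ and $h_2$, respectively. Multiply the data by $H_1$ on the left and by $H_2^\top$ on the right. Rotations of this kind appear in Brennan, Bresler and Huleihel (2018).

Under the alternative, given $I_1$ and $I_2$, the entries are now independent $N(u_iv_m/L,1)$ up to negligible total variation. Here $u=H_1\mathbf 1_{I_1}$ and $v=H_2\mathbf 1_{I_2}$.

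We have $\ell_2h_2/p=1$ and $\ell_1h_1/M=O(s/Q)\to0$. A given block therefore holds $j$ or more planted indices with probability at most $1/j!$. A given planted row shares its block with another with probability $o(1)$. Hence, with probability tending to one, no block holds more than $L$ planted indices, and at least $\ell_1/2$ row blocks hold exactly one.

Each column of a Sylvester–Hadamard matrix has at least half of its entries positive. On the event just described, therefore,

$$|u_i|\le L/\sqrt{h_1},\qquad|v_m|\le L/\sqrt{h_2},\qquad\#\{i:u_i=h_1^{-1/2}\}\ge\ell_1h_1/4\ge s. \tag{14}$$

*Producing the samples.* For each row $i$, assign $n$ observations independently and uniformly to the $p$ equal bins of $[0,1]$. Except with negligible probability, every count is at most $2n/p$. Put $\gamma^2=pn^{-1-\epsilon}/2$. Apply the Lemma to entry $(i,m)$ to obtain the relative positions of the observations in bin $m$. Its condition $|\tau|\le1$ holds by (14).

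Take $B$ so large that $Mp\,n^{-B}\to0$. Given planted sets satisfying (14), the output is then within $o(1)$ in total variation of independent samples of size $n$ from

$$f_i=1+\frac{\gamma u_i}L\sum_mv_m\psi_m. \tag{15}$$

Append $Q-M$ uniform samples. Our choices give

$$\frac{\gamma^2}{h_1h_2}\asymp\frac{\sqrt p}{n\sqrt\kappa}\,n^{-3\epsilon}\asymp p^{-2\beta}n^{-3\epsilon}. \tag{16}$$

By (14) and (16), $\sup|f_i^{(\beta)}|^2=O(L^2n^{-3\epsilon})\to0$. If a row with $u_i=h_1^{-1/2}$ is placed first, the configuration therefore lies in $\mathcal C(s,Q)$.

*Recovering the planted columns.* Run the estimator $M$ times, placing each row first in turn. With $w=\gamma/(L\sqrt{h_1})$, compute in each run

$$\hat v_m=\frac{p}{wR(\psi)}\int(\hat f-1)\psi_m. \tag{17}$$

Truncating $\hat f$ to $[0,2]$ does not increase its error. After truncation, Monte Carlo gives these integrals to any inverse polynomial accuracy.

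Consider the run for a fixed row with $u_i=h_1^{-1/2}$, and suppose the samples come exactly from (15). Bessel's inequality and (16) give

$$E\|\hat v-v\|^2\le\frac{p\,MISE(\hat f)}{w^2R(\psi)}=\ell_2\,\frac{L^2h_1h_2}{\gamma^2R(\psi)}\,MISE(\hat f)=O(\ell_2L^2n^{-\epsilon}).$$

Thus $\|H_2^\top\hat v-\mathbf 1_{I_2}\|^2=o_P(\ell_2)$. By the total variation bound, this also holds for the samples actually produced.

Let $\hat I$ index the $\ell_2$ largest coordinates of $H_2^\top\hat v$. Pair each element of $I_2\setminus\hat I$ with an element of $\hat I\setminus I_2$. Each pair contributes at least $1/2$ to the squared error, so $|\hat I\setminus I_2|=o_P(\ell_2)$.

*The test.* Reject the null hypothesis if, in some run, there are $\ell_1$ rows of the original matrix that each have at least $0.9\ell_2$ ones in the columns $\hat I$. Under the alternative, the planted rows qualify with probability tending to one. Under the null, Hoeffding's inequality and a union bound over all submatrices bound the rejection probability by

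$$M^{\ell_1}p^{\ell_2}\exp(-0.32\,\ell_1\ell_2)\to0.$$

This contradicts the conjecture and proves (ii).

For (iii), we have $\kappa=1$ and $e_{poly}<1$. The lower bound $(ns)^{-2\beta/(2\beta+1)}$ follows by dividing the samples into groups of between $s$ and $2s$, and drawing the group densities independently from a prior that attains the order in (1).

For the other term, repeat the construction with $h_1=1$, $\ell_1=s$ and $M=\lfloor Q/2\rfloor$. The conjecture applies because $b>2a$. The right side of (16) becomes $p^{-2\beta}n^{-2\epsilon}$, which affects neither conclusion drawn from it.

Append $\lfloor Q/(2s)\rfloor$ simulated groups of $s$ samples. Each group is drawn from (15) with $u_i=1$ and its own random column set. Fill up to $Q$ with uniform samples, and shuffle. Every density is now shared by at least $s$ samples. With probability tending to one, all the column sets satisfy the bound in (14).

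Given this event, and under exact sampling, the planted group and the simulated groups are exchangeable. Together they hold at least half of the samples. The expected average error over the planted group is therefore at most twice the maximum overall MISE. Hence the estimate for some planted row recovers $I_2$ as before. Applying the test to all $Q$ estimates completes the proof. $\square$

### 3.3 The Ordinary Planted Clique Conjecture

The ordinary conjecture concerns a random graph on $N$ vertices with edge probability $1/2$. It states that, for each $c\in(0,1/2)$, no polynomial-time test detects a planted clique of size $N^{1/2-c}$ with vanishing errors. This assumption already gives a gap, provided that curvature is measured in $L_1$.

PROPOSITION 4. *Replace $\mathcal F$ by the periodic densities with $f'$ absolutely continuous and $\int|f''|\le1$. In (2), let $3/32<a<1/8$ and $b\ge1/4$. Some estimator attains the exponent $4(1+a)/5>7/8$. Under the ordinary planted clique conjecture, no polynomial-time estimator attains an exponent above $7/8$.*

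*Proof.* These densities are bounded by 2 and have coefficients $O(m^{-2})$. The class has $L_2$ metric entropy of order $\epsilon^{-1/2}$, so its single-sample minimax MISE is $O(N^{-4/5})$ (Yang and Barron, 1999).

Let $k$ be the largest power of two not exceeding $s$. For every set of $s$ samples, apply a rate-optimal estimator to their pooled first parts, and add its first $n$ coefficients to $\mathcal A_k$. This adds at most $Q^{2k}$ points, so the proof of (9) is unchanged. The resulting MISE is $O\{(ns)^{-4/5}+L^6/n\}$.

For the lower bound, take a graph on $2p$ vertices and put $n=p^4$. Let the clique have size $2\ell\asymp n^{1/8-\epsilon}$, where $\epsilon<1/8-a$. The edges between the two halves of the vertex set form a $p\times p$ matrix. Its planted sets both have size $(1+o_P(1))\ell$, which exceeds $s$.

Use the construction of Section 3.2 with $M=p$ and $h_1=h_2=1$. The planted rows receive the density $1+(\gamma/L)\sum_{m\in I_2}\psi_m$, and the other rows are uniform. For this density, $\int|f''|=O(\gamma\ell p)=O(n^{-3\epsilon/2})$, so it lies in the class.

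Also $w^2\ell/p\asymp L^{-2}n^{-7/8-2\epsilon}$. An MISE of $O(n^{-7/8-3\epsilon})$ would therefore give $\|\hat v-\mathbf 1_{I_2}\|^2=o_P(\ell)$ in (17). The test of Section 3.2, with $\ell_1=\lceil\ell/2\rceil$ and $\ell_2=\ell$, would then detect the clique. $\square$

### 3.4 A Bound Without Conjectures

We now turn to the dependence on search depth in (6). Say that an estimator has *order* $k$ if

$$\hat f=\sum_{T\subset\{2,\dots,Q\},\ |T|\le k}\hat g_T\big(X_1,(X_i)_{i\in T}\big), \tag{18}$$

where the $\hat g_T$ are arbitrary square integrable statistics with values in $L_2[0,1]$. Each term may use the first sample and $k$ other whole samples in any way. Sums of this kind are a standard model for computations of size $Q^{O(k)}$; see Brennan et al. (2021) and Schramm and Wein (2022).

Consider the following random configuration. Draw $\omega$ uniformly from $\{-1,1\}^p$, and set

$$f_1=f_\omega=1+p^{-\beta}\sum_m\omega_m\psi_m.$$

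Put $\alpha=2s/Q$. Independently, let each other density be $f_\omega$ with probability $\alpha$, $f_{-\omega}$ with probability $\alpha$, and uniform otherwise. The configuration lies in $\mathcal C(s,Q)$ with probability tending to one as $s\to\infty$.

PROPOSITION 5. *There are constants $C_0,c>0$, depending only on $\beta$ and $\psi$, such that the following holds. Let $1\le k\le Q/(8s)$ and $p=\lceil C_0(n^2k\kappa)^{1/(4\beta+1)}\rceil$. Averaged over the random configuration, every estimator of order $k$ has*

$$E\|\hat f-f_1\|^2\ge c\,(n\sqrt{k\kappa})^{-\frac{4\beta}{4\beta+1}}. \tag{19}$$

Note that for $Q\ge s^2$ this is the search term of (6) without its logarithms. The use of Jensen's inequality below follows Schramm and Wein (2022). A direct operator bound replaces their cumulant recursion and keeps the exact power of $k$.

*Proof.* Put $\nu=R(\psi)p^{-2\beta-1}$, so that $\int f_\omega f_{\omega'}=1+\nu\langle\omega,\omega'\rangle$. Put $d=n\nu\sqrt p$. Then $d^2k\kappa\le C_0^{-(4\beta+1)}$, which is as small as we please. In particular we may assume $d\le1/4$, $kd^2\le1$ and $p\ge16$.

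*Conditioning on the first sample.* Given $X_1$, the signs $\omega_m$ are independent. Let $\bar\omega$ be their vector of conditional means. By Pinsker's inequality, $E\|\bar\omega\|^2$ is at most twice the mutual information between $\omega$ and $X_1$. That information is at most $n\int(f_\omega-1)^2=d\sqrt p$. Hence $\|\bar\omega\|^2\le\sqrt p$ with probability at least $1/2$. Fix such an $X_1$. All expectations are conditional on it until the last line of the proof.

For $x\in[0,1]^n$ define

$$\Lambda_\omega(x)=\tfrac12\prod_jf_\omega(x_j)+\tfrac12\prod_jf_{-\omega}(x_j)-1.$$

Given $\omega$, the auxiliary samples are independent, each with joint density $1+2\alpha\Lambda_\omega$. Let $\omega'$ be a conditionally independent copy of $\omega$, and put $\Omega=n\nu\langle\omega,\omega'\rangle$. Then

$$\Gamma:=\int\Lambda_\omega\Lambda_{\omega'}=\tfrac12(1+\Omega/n)^n+\tfrac12(1-\Omega/n)^n-1,\qquad0\le\Gamma\le\Omega^2e^{|\Omega|}.$$

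The mean of $\Omega$ is $n\nu\|\bar\omega\|^2\le d$. Hoeffding's lemma therefore gives $Ee^{y\Omega}\le\exp(|y|d+y^2d^2/2)$. For $j\le2k$, Cauchy–Schwarz yields

$$E\Gamma^j\le(E\Omega^{4j})^{1/2}(Ee^{2j|\Omega|})^{1/2}\le(Cjd^2)^j.$$

Now $\binom Qj\le(eQ/j)^j$ and $Q\alpha^2\le4\kappa$. For $C_0$ large, it follows that

$$\binom Qj(2\alpha)^{2j}(E\Gamma^{2j})^{1/2}\le(C\kappa d^2)^j\le(16k)^{-j},\qquad1\le j\le k. \tag{20}$$

*Second moments.* Let $g$ be a real statistic of order $k$. Write $\|\cdot\|_0$ for the $L_2$ norm when all auxiliary samples are uniform. Under that law, take the Hoeffding decomposition $g=\sum_{|T|\le k}g_T$, treating each sample as one variable. The $g_T$ are orthogonal, and each integrates to zero in each of its arguments.

We may generate the data as follows. Start with uniform samples $X^0$, and replace each one, independently with probability $2\alpha$, by a draw from $1+\Lambda_\omega$. The Hoeffding component of $E(g\,|\,X^0)$ at a set $A$ is then $(1-2\alpha)^{|A|}(g_A+\sum_{j\ge1}g_{A,j})$, where

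$$g_{A,j}=(2\alpha)^j\sum_{|B|=j,\ B\cap A=\emptyset}\int g_{A\cup B}(\cdot,x_B)\,E\Big\{\prod_{i\in B}\Lambda_\omega(x_i)\Big\}\,dx_B.$$

The expectation inside the integral has squared $L_2$ norm $E\Gamma^j$. By Cauchy–Schwarz and (20),

$$\|g_{A,j}\|_0^2\le(16k)^{-j}\sum_B\|g_{A\cup B}\|_0^2.$$

A set of size at most $k$ can be written as $A\cup B$ with $|B|=j$ in at most $k^j$ ways. Thus $\sum_A\|g_{A,j}\|_0^2\le16^{-j}\|g\|_0^2$. Also $(1-2\alpha)^k\ge1/2$, because $8ks\le Q$. Jensen's inequality and the triangle inequality now give

$$(Eg^2)^{1/2}\ge\|E(g\,|\,X^0)\|_0\ge\tfrac12\Big(1-\sum_{j\ge1}4^{-j}\Big)\|g\|_0=\tfrac13\|g\|_0. \tag{21}$$

*Correlations.* We have $E(g_T\,|\,\omega)=(2\alpha)^{|T|}\int g_T\prod_{i\in T}\Lambda_\omega(x_i)\,dx_T$. Cauchy–Schwarz therefore gives $|E\{g(\omega_m-\bar\omega_m)\}|\le\rho_m\|g\|_0$, where

$$\rho_m^2=\sum_{j=1}^k\binom Qj(2\alpha)^{2j}E\{(\omega_m-\bar\omega_m)(\omega'_m-\bar\omega_m)\Gamma^j\}.$$

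Each expectation in this sum is a squared norm, and so is nonnegative. By independence of the signs, $E\langle\omega-\bar\omega,\omega'-\bar\omega\rangle^2\le p$. Summing over $m$, and using Cauchy–Schwarz and (20), we obtain $\sum_m\rho_m^2\le\sqrt p/15$.

*The risk.* Put $\hat\omega_m=p^{\beta+1}R(\psi)^{-1}\int(\hat f-1)\psi_m$. The statistic $g=\hat\omega_m-\bar\omega_m$ has order $k$. By (21),

$$E(\hat\omega_m-\omega_m)^2\ge1-\bar\omega_m^2-2\rho_m\|g\|_0+\|g\|_0^2/9\ge1-\bar\omega_m^2-9\rho_m^2.$$

The sum over $m$ is at least $p-2\sqrt p\ge p/2$. By Bessel's inequality, $\|\hat f-f_\omega\|^2\ge\nu\sum_m(\hat\omega_m-\omega_m)^2$. Averaging over $X_1$, the risk is at least $\nu p/4=R(\psi)p^{-2\beta}/4$, which proves (19). $\square$

## 4.0 Comparison of Rates

PROPOSITION 6. *Let $s$ and $Q$ be as in (2). The best exponent over $\mathcal C(s,Q)$ is $e_{stat}$. Under the bipartite planted clique conjecture, the following also hold.*

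*(i) If $b\ge2a$ or $b+(4\beta-1)a\le2$, the best polynomial-time exponent is $e_{poly}$.*

*(ii) If $a\le1/(2\beta)$, then $e_{stat}$ is attainable in polynomial time if and only if*

$$a\le\frac1{4\beta+1}\qquad\text{or}\qquad b\le\frac{1+a}{2\beta+1}. \tag{22}$$

Note that $a\le1/(2\beta)$ is the entire range in which an unrestricted estimator attains the exponent it would have if the matches were known. The second condition in (22) says that $Q$ is at most the reciprocal of the optimal pooled bandwidth.

*Proof.* The lower bounds are Proposition 3. The quantity $(n\sqrt s)^{-4\beta/(4\beta+1)}$ is a weighted geometric mean of $(ns)^{-2\beta/(2\beta+1)}$ and $1/n$. Hence Proposition 1 with $k\ge s/2$ attains $e_{stat}$.

For (i) with $b\ge2a$, use Proposition 1 with $k=1$. For $b<2a$, use Proposition 2. The last term in (10) is of no larger order than the second exactly when $b+(4\beta-1)a\le2$.

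For (ii), rearranging (3) shows that (22) is equivalent to $e_{poly}=e_{stat}$. This gives necessity. If $a\le1/(4\beta+1)$, then Proposition 1 with $k=1$ attains $e_{stat}$. If $b\le(1+a)/(2\beta+1)$, then both $a$ and $b$ are at most $1/(2\beta)$, and (i) applies. $\square$

Table 1 gives these exponents for $\beta=2$. Every row falls under Proposition 6(i).

Table 1: Best MISE Exponents for Two Derivatives (optimality in the last column assumes the bipartite conjecture)

| $a$ | $b$ | Own sample only | Unrestricted | Polynomial time |
|---|---|---|---|---|
| 0.10 | any $b>a$ | 0.800 | 0.880 | 0.880 |
| 0.20 | 0.24 | 0.800 | 0.960 | 0.960 |
| 0.20 | 0.30 | 0.800 | 0.960 | 0.933 |
| 0.20 | $\ge0.40$ | 0.800 | 0.960 | 0.889 |
| 0.25 | $\ge0.50$ | 0.800 | 1.000 | 0.889 |
| 1.00 | $\ge2.00$ | 0.800 | 1.000 | 0.889 |

The three rows with $a=0.20$ have the same number of matches. Adding irrelevant samples leaves the unrestricted exponent unchanged but lowers the polynomial-time one. By Proposition 1, any exponent $e$ with $8/9<e\le e_{stat}$ is attained at search depth $k\asymp n^{9e/4-2}$.

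## 5.0 Conclusions

Not knowing which samples to pool has a small statistical cost: when $Q$ is polynomial in $n$, it adds at most a polylogarithmic multiple of $1/n$ to the pooled rate. Under the bipartite planted clique conjecture, its computational cost can be a power of $n$. When $Q\ge s^2$, polynomial-time estimators gain from similarity until they reach the testing rate, and then stop. Some superpolynomial search, such as the one Ker (2004) proposed, is needed to go further, although subsets of size about $n^{1/(2\beta)}$ always suffice.

Two questions remain open. When $b<2a$ and $b+(4\beta-1)a>2$, our bounds on the polynomial-time exponent do not meet. In addition, Proposition 5 concerns sums of the form (18), whereas the estimator of Proposition 1 also takes minima. The agreement between (6) and (19) is thus evidence, rather than proof, that the trade between time and accuracy is optimal among all algorithms.
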